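\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\title{The Limits of Multiple Robustness in Proximal Inference for Population Intervention Effects with Categorical Proxies}
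\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai, Cui and Sun (2025) estimate the population intervention indirect effect under unmeasured confounding, provided that one of three pairs of bridge functions is correctly modelled. We ask whether any other choice of nuisance functions could do better. The exposure and outcome are binary, both proxies have $r\ge2$ levels, and the mediator has $k$ levels. The unmodelled part of the law may depend arbitrarily on a continuous covariate. We work near any nondegenerate law, in both the observed-data bridge model ($k\ge2$) and the smaller causal model with $r$ latent classes ($k\ge3$). We prove that uniformly consistent estimation requires working models for at least $r(k+1)$ scalar nuisance functions, in every smooth parametrization. With intercept-only working models, exactly $2^k+1$ sets of this size permit uniform root-$n$ estimation, up to local reparametrization on a dense open set. They are the three known pairs and the level-by-level combinations of two of them. Without proxies, a fourth robustness scenario is known that avoids both the outcome regression and the propensity score. In the bridge model, a variation independent analogue needs at least $r^2(k-1)+r+1$ functions, and $r^2k+r$ suffice. Finally, in each of the $2^k+1$ minimal submodels, the overidentifying restrictions of the causal model do not reduce the local minimax variance.
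\end{abstract}

\section{Introduction}

A multiply robust estimator comes with a list of submodels, any one of which guarantees consistency. The list is usually read off from one expression for the influence function. A different parametrization might give a longer list, or submodels that ask less of the analyst. To show that a list cannot be improved, one must therefore consider all parametrizations as well as all estimators.

We do this for the proximal estimator of \citet{bai2025}. Their target $\Psi$ determines both the population intervention indirect effect (PIIE), $\E(Y)-\Psi$, and the effect of an intervening variable. They use two outcome bridge functions $h_1,h_0$ and two exposure bridge functions $q_0,q_1$. Their estimator is consistent if any one of
\[
\cM_1:(h_1,h_0),\qquad \cM_2:(h_1,q_0),\qquad \cM_3:(q_1,q_0)
\]
is correctly specified.

There are two reasons to expect an improvement. First, more robustness is available when the mediator is unconfounded. Second, the causal assumptions make the mediator and the two proxies mutually independent given the confounder, exposure and covariates. This restricts the observed law in ways that the bridge equations do not use. We show that, for categorical proxies and a mediator with at least three levels, neither fact produces a smaller submodel, and we find all submodels of the same size.

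\subsection{Prior works on multiply robust mediation analysis}

\begin{example}\emph{\textbf{(Counting working models)}}\label{ex}
Suppose that a study of alcohol use and depression records the mediator on four levels and each proxy on five. Each of $\cM_1,\cM_2,\cM_3$ then specifies $25$ scalar functions of the baseline covariates. Each also involves $h_1$ or $q_0$, so the list offers no protection when both of these models are wrong.
\end{example}

Without proxies, $h_1$ and $q_0$ reduce to the outcome regression and the propensity odds, and it is possible to survive the misspecification of both. The PIIE estimator of \citet{fulcher2020} needs only a correct mediator density. For natural effects, \citet{qi2026} add a fourth scenario of this kind to the triple robustness of \citet{tchetgen2012}. Longitudinal problems admit similar enlargements \citep{luedtke2017,rotnitzky2017}.

Proximal identification and doubly robust estimation are developed by \citet{miao2018} and \citet{cui2024}, and \citet{shi2020} give multiply robust estimators with categorical proxies. The nested bridge functions for mediation are due to \citet{dukes2023}. Recent extensions cover path-specific effects \citep{bai2026} and further front-door structures \citep{guo2026}. These works construct estimators for particular nuisance functions. Our question concerns the choice of the nuisance functions.

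\subsection{Prior works on the limits of robustness}

\citet{robins1997} showed that uniformly consistent estimation can fail when nuisance functions depend arbitrarily on a continuous covariate. Our Lemma~\ref{lem:mix} is a version of their random mixture argument. \citet{robins2001}, \citet{chernozhukov2022} and \citet{ying2024} give conditions for double robustness under a given parametrization, and the last two connect it with affine and convex structure. We use this connection and do not claim it as new. Structure-agnostic lower bounds \citep{balakrishnan2023,jin2024} also start from specified nuisance functions.

\subsection{Our contribution}

All results concern a binary exposure and outcome, proxies with $r\ge2$ levels, a mediator with $k$ levels, and laws near a nondegenerate point. We take $k\ge2$ in the bridge model and $k\ge3$ in the latent model. No smoothness in the covariate is assumed for what is left unmodelled. Upper bounds are stated for intercept-only working models.
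\begin{itemize}
\item \textbf{Minimal size:} No smooth nuisance map with fewer than $r(k+1)$ coordinates permits uniformly consistent estimation. Each of $\cM_1,\cM_2,\cM_3$ attains this number.
\item \textbf{Classification:} Locally on a dense open set, every map of this size that permits root-$n$ estimation is a reparametrization of one of $2^k+1$ explicit maps. The only ones among these that treat all mediator levels alike are $\cM_1,\cM_2,\cM_3$.
\item \textbf{Cost of a fourth submodel:} In the bridge model, the least size of a usable map that is variation independent of $(h_1,q_0)$ lies between $r^2(k-1)+r+1$ and $r^2k+r$. In Example~\ref{ex}, this is between $81$ and $105$ functions, compared with $25$.
\item \textbf{Efficiency:} In each minimal submodel, the variance bound of \citet{bai2025} remains the local minimax bound when all restrictions of the latent model are imposed.
\end{itemize}
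To our knowledge, these are the first limits on proximal multiple robustness for mediation that hold over all smooth nuisance parametrizations.

\section{Proximal Estimation with Categorical Proxies}\label{sec:setup}

Let $A,Y\in\{0,1\}$ be the exposure and outcome, $M\in[k]=\{1,\dots,k\}$ the mediator, and $Z,W\in[r]$ the proxies, with $r,k\ge2$. Write $O=(Z,W,A,M,Y)$ and
\[
N=r(k+1).
\]
We first describe one stratum of the covariate $X$.

\subsection{Bridge functions and the estimating function}

For a positive probability mass function $p$ of $O$, define $r\times r$ matrices $C_m,P_m$ and vectors $y_m$ by
\begin{gather*}
C_m(z,w)=p(z,w,A=0,m),\qquad P_m(z,w)=p(z,w,A=1,m),\\
y_m(z)=p(z,A=1,m,Y=1).
\end{gather*}
Put $C=\sum_mC_m$ and $P=\sum_mP_m$. Call $p$ \emph{regular} if $C$ and all $C_m,P_m$ are invertible. With $\one$ the vector of ones, the bridge equations of \citet{bai2025} read
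\begin{equation}\label{eq:bridge}
P_mh_{1m}=y_m,\quad Ch_0=\sum_mC_mh_{1m},\quad q_0^TC=\one^TP,\quad q_{1m}^TP_m=q_0^TC_m.
\end{equation}
Here $h_{1m}=h_1(\cdot,m,1)$, $h_0=h_0(\cdot,1)$, $q_{1m}=q_1(\cdot,m)$ and $q_0$ are vectors in $\R^r$. The outcome bridges at exposure level $0$ cancel from the estimating function, so we omit them. Let $\zeta(p)=(q_0,q_1,h_0,h_1)\in\R^{2N}$ be the solution, and write $g_m=h_{1m}-h_0$.

The stratum-specific target and the uncentred efficient influence function are
\begin{align*}
\psi(p)&=p(A=0,Y=1)+\one^TPh_0,\\
\varphi_\zeta(O)&=(1-A)\{Y+q_0(Z)g_M(W)\}+A\{h_0(W)+q_{1M}(Z)[Y-h_{1M}(W)]\}.
\end{align*}
Let $v\in\R^{2N}$ have components $a_0,a_m,b_0,b_m$, which perturb $q_0,q_{1m},h_0,h_{1m}$ respectively. On expanding $\E_p\varphi_{\zeta(p)+v}$, the linear terms cancel by \eqref{eq:bridge}, leaving
\begin{equation}\label{eq:Q}
\E_p\varphi_{\zeta(p)+v}=\psi(p)+Q_p(v),\qquad
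Q_p(v)=a_0^T\sum_mC_m(b_m-b_0)-\sum_ma_m^TP_mb_m.
\end{equation}
This is the second-order remainder in Appendix E of \citet{bai2025}.

\subsection{The bridge model and the latent model}

We consider two parameter spaces for a stratum.

In the \emph{bridge model}, the parameter $\theta=p$ is any regular mass function. This is the categorical version of the model $\cM_{sp}$ in which \citet{bai2025} develop their semiparametric theory.

In the \emph{latent model}, $k\ge3$ and $\theta$ is a positive law of $(U,O)$, with $U\in[r]$, of the form
\[
\PP(u,a)\,\bz_{au}(z)\,\bw_u(w)\,f_a(m\mid u)\,\PP(y\mid u,a,m,w).
\]
The probability vectors $\bz_{au}$ and $\bw_u$ are the laws of $Z$ given $(a,u)$ and of $W$ given $u$. Each family $(\bz_{0u})_u$, $(\bz_{1u})_u$, $(\bw_u)_u$ is required to be a basis of $\R^r$. Thus the proxy, completeness and positivity assumptions of \citet{bai2025} hold. Their counterfactual assumptions also hold when the law is generated by structural equations with independent errors.

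We use coordinates $\theta=(K,s)$, where $K=(\bz_{0u},\bz_{1u},\bw_u)_u$ and $s$ consists of
\[
s_{uam}=\PP(u,a,m),\qquad s^Y_{uamw}=\PP(u,a,m,w,Y=1).
\]
The observed law $p(\theta)$ is regular, and it is linear in $s$ for fixed $K$. Let $\mu(m,u)=\E(Y\mid U=u,A=1,M=m)$. In both models, we write $\psi(\theta)$ and $\zeta(\theta)$ for the values at $p(\theta)$.

\begin{assumption}\emph{(Nondegeneracy)}:\label{asm}
(i) Any two of $\one,q_{11},\dots,q_{1k}$ are linearly independent, and so are $q_{11}-\one$ and $q_{12}-\one$.
(ii) Any two of $g_1,\dots,g_k$ are linearly independent.
(iii) In the latent model, for each $u$, the three functions $1$, $f_1(m\mid u)/f_0(m\mid u)$ and $\mu(m,u)$ of $m$ are linearly independent.
\end{assumption}

Assumption~\ref{asm} excludes only a closed set of measure zero (Appendix~\ref{app:prelim}). Throughout, fix a point $\theta^\circ$ satisfying it and an open ball $\cN$ centred there. Take $\cN$ small enough that Assumption~\ref{asm} holds on it and that the closed convex hull of $p(\cN)$ consists of regular laws. Unless a model is named, each result holds in both.

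\section{Lower Bounds under a General Nuisance Parametrization}

\subsection{Nuisance maps and standard blocks}

Let $X$ be uniform on $[0,1]$, and let $O$ given $X=x$ have law $p(\theta_x)$, where $x\mapsto\theta_x\in\cN$ is measurable. We observe $n$ independent copies of $(X,O)$. The target is $\Psi=\int_0^1\psi(\theta_x)\,\dd x$.

A \emph{nuisance map of size $d$} is any smooth map $\eta:\cN\to\R^d$. It selects $d$ scalar functions $x\mapsto\eta_j(\theta_x)$ to be modelled. These may be bridge functions, regressions, odds ratios or features of the latent law. Define the submodel
\[
\cM(\eta)=\{\text{laws of }(X,O)\text{ for which }\eta(\theta_x)\text{ does not depend on }x\}
\]
and its minimax error
\[
\varepsilon_n(\eta)=\inf\Big\{\varepsilon>0:\ \text{some estimator has }\sup_{\PP\in\cM(\eta)}\PP(|\hat\Psi-\Psi|>\varepsilon)\le\tfrac14\Big\}.
\]
Thus $\cM(\eta)$ says that intercept-only working models for $\eta$ are correct. Any working model that contains the constant functions gives a larger submodel, to which our lower bounds also apply.

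The \emph{standard blocks} are the following $2^k+1$ nuisance maps, each of size $N$:
\[
B_{\mathrm{OR}}=(h_0,h_1),\qquad B_S=\big(q_0,\ (h_{1m})_{m\in S},\ (q_{1m})_{m\notin S}\big),\quad S\subseteq[k].
\]
The blocks $B_{\mathrm{OR}}$, $B_{[k]}$ and $B_\emptyset$ correspond to $\cM_1$, $\cM_2$ and $\cM_3$. The others choose between $\cM_2$ and $\cM_3$ at each mediator level. By \eqref{eq:Q}, $\varphi_\zeta$ is unbiased in any stratum where one standard block is correct.

Let $\hat p$ be the empirical law of $O$. Fix a compact neighbourhood of the closed convex hull of $p(\cN)$ that consists of regular laws. Set $\hat\Psi_{\mathrm{MR}}=\psi(\hat p)$ when $\hat p$ lies in it, and $\hat\Psi_{\mathrm{MR}}=0$ otherwise. Apart from this truncation, it is the estimator of \citet{bai2025} with saturated working models that omit $X$. Write $V(p)=\Var_p\varphi_{\zeta(p)}$.

\begin{proposition}\label{prop:upper}
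For every standard block $B$, uniformly over $\cM(B)$,
\[
n\,\E(\hat\Psi_{\mathrm{MR}}-\Psi)^2=V(\bar p)+o(1),\qquad \bar p=\int_0^1p(\theta_x)\,\dd x.
\]
In particular, $\varepsilon_n(B)=O(n^{-1/2})$.
\end{proposition}

\subsection{Minimal size and classification}

The next two theorems are converses to Proposition~\ref{prop:upper}. They place no restriction on the estimator. All proofs are in the Appendix.

\begin{theorem}\emph{(\textbf{Minimal size}):}\label{thm:size}
If $\eta$ has size $d<r(k+1)$, then $\inf_n\varepsilon_n(\eta)>0$.
\end{theorem}

\begin{theorem}\emph{(\textbf{Classification}):}\label{thm:class}
Let $\eta$ have size $r(k+1)$. Suppose that $\varepsilon_n(\eta)\to0$ in the bridge model, or that $\varepsilon_n(\eta)=o(n^{-1/4})$ in the latent model. Then every point of a dense open subset of $\cN$ has a neighbourhood on which $\eta=H\circ B$, for a standard block $B$ and a diffeomorphism $H$.
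\end{theorem}

The remainder \eqref{eq:Q} at a single law does not explain why the list is finite, since $Q_p$ vanishes on a continuum of $N$-dimensional subspaces. The proof shows that a minimal nuisance map generates an $N$-dimensional affine family of functions $\varphi_\zeta$. The products of a function of $Z$ and a function of $W$ in $\varphi_\zeta$ leave only $2^k+1$ possibilities for this family.

The latent model requires a further step, because its influence functions are not unique. We show that $\varphi_\zeta$ is the only one that can be unbiased on a level set of a minimal map.

The proof of Theorem~\ref{thm:size} also settles which pairs of bridge functions are enough.

\begin{corollary}\label{cor:pairs}
If $\eta$ is $(h_1,q_1)$, $(h_0,q_0)$ or $(h_0,q_1)$, then $\inf_n\varepsilon_n(\eta)>0$. Hence exactly three of the six pairs permit uniformly consistent estimation.
\end{corollary}

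\subsection{The cost of a fourth submodel}

Every standard block contains $h_1$ or $q_0$. To protect against errors in both, one would like a working model that restricts neither. Call $\eta$ \emph{variation independent} of $(h_1,q_0)$ if the derivative of $(\eta,h_1,q_0)$ is surjective at some point of $\cN$.

\begin{theorem}\emph{(\textbf{Fourth submodel}):}\label{thm:fourth}
Consider the bridge model.

\emph{(Part 1)} If $\eta$ is variation independent of $(h_1,q_0)$ and $\varepsilon_n(\eta)\to0$, then its size satisfies
\[
d\ge r^2(k-1)+r+1.
\]

\emph{(Part 2)} The map $\eta^*=(h_0,\Omega_1,\dots,\Omega_k)$, with $\Omega_m=C_mP_m^{-1}$, has size $r^2k+r$. It is variation independent of $(h_1,q_0)$, and $\varepsilon_n(\eta^*)=O(n^{-1/2})$.
\end{theorem}

The two sizes differ by a factor smaller than $k/(k-1)$. Without proxies, that is, for $r=1$, $\Omega_m$ is the odds of non-exposure given $M=m$. The map $\eta^*$ then has size $k+1$, the same as the standard blocks. With proxies, the odds become a matrix, and Part 1 shows that no reparametrization avoids the quadratic growth in $r$.

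\section{Semiparametric Efficiency}

The law of $(Z,W,A,M)$ has $2kr^2-1$ free parameters in the bridge model and at most $3r(r-1)+2kr-1$ in the latent model. The latent model therefore imposes at least $r(r-1)(2k-3)$ equality restrictions in every stratum. An efficiency bound computed in $\cM_{sp}$ need not remain a lower bound under such restrictions. Here it does, even after a standard block has been modelled.

For $\delta>0$, let $\cM^\delta(B)$ be the part of $\cM(B)$ in which $\int_0^1\|\theta_x-\theta^\circ\|\,\dd x<\delta$.

\begin{theorem}\emph{(\textbf{Local minimax variance}):}\label{thm:eff}
In the latent model, for every standard block $B$,
\[
\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\hat\Psi}\ \sup_{\cM^\delta(B)}n\,\E(\hat\Psi-\Psi)^2=V(p(\theta^\circ)).
\]
The estimator $\hat\Psi_{\mathrm{MR}}$ attains this value for all $2^k+1$ blocks simultaneously.
\end{theorem}

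The restrictions hold within strata, but mixtures of strata need not obey them. The proof shows that mixtures along a level set of $B$ already fill an open set of observed laws.

\section{Comparison with \citet{bai2025} and \citet{qi2026}}

Theorems 4.1 and 4.2 of \citet{bai2025} establish consistency on three submodels and local efficiency in $\cM_{sp}$. In the categorical setting, our results show how little room these theorems leave. The submodels have the least possible size, and the only others of that size are their level-by-level combinations. The latent restrictions do not lower the minimax variance. Corollary~\ref{cor:pairs} also shows that the informal requirement of two correct bridge functions must refer to the three listed pairs.

\citet{qi2026} obtain consistency for natural effects with both the outcome regression and the propensity score misspecified. They model a mediator density ratio and two conditional means, whose arguments are the same as those of the usual nuisance functions. Theorem~\ref{thm:fourth} rules out a variation independent analogue for the PIIE in the bridge model. A fixed number of functions of $(z,m,x)$ or $(w,m,x)$ has size $O(rk)$, which is too small when $r$ is large.

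Some cases remain open. We do not treat a binary mediator in the latent model, and Theorem~\ref{thm:fourth} is proved only in the bridge model. The results also do not cover continuous proxies, proxies with unequal numbers of levels, or smoothness restrictions on the unmodelled functions.

\appendix
\begin{center}\LARGE Appendix\end{center}

\section{Nondegeneracy conditions and preliminary identities}\label{app:prelim}

In the latent model,
\[
C_m=\sum_us_{u0m}\bz_{0u}\bw_u^T,\qquad P_m=\sum_us_{u1m}\bz_{1u}\bw_u^T,\qquad y_m=\sum_us_{u1m}\mu(m,u)\bz_{1u}.
\]
Let $\tau(u)=\sum_mf_0(m\mid u)\mu(m,u)$ and $\pi(u)=\PP(A=1\mid u)/\PP(A=0\mid u)$. Substitution in \eqref{eq:bridge} shows that the bridge functions are determined by
\begin{equation}\label{eq:latent}
h_{1m}^T\bw_u=\mu(m,u),\quad h_0^T\bw_u=\tau(u),\quad q_0^T\bz_{0u}=\pi(u),\quad q_{1m}^T\bz_{1u}=\frac{f_0(m\mid u)}{f_1(m\mid u)}.
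\end{equation}
Assumption~\ref{asm}(iii) implies that, for each $u$, the vectors
\begin{equation}\label{eq:Dg}
D^u=\Big(\frac{f_1(m\mid u)}{f_0(m\mid u)}-1\Big)_m\quad\text{and}\quad g^u=(\mu(m,u)-\tau(u))_m\quad\text{are linearly independent.}
\end{equation}

Each condition in Assumption~\ref{asm} asks that some minor, a rational function of $\theta$, be nonzero. None fails identically. Indeed, for two given mediator levels, the two ratios $f_0/f_1$ can be varied over an open subset of the plane, separately for each $u$. The same is true of the two values of $\mu-\tau$. By \eqref{eq:latent}, this gives examples for (i) and (ii). These examples also exist for $k=2$, and their observed laws belong to the bridge model. Condition (iii) can be met whenever $k\ge3$. Hence the exceptional set is closed and has measure zero.

We treat the two models together. In the bridge model, $K$ is absent and $s=p$. In both, $s$ ranges over an open subset of an affine hyperplane that misses the origin, and $\partial_s$ is the derivative along that hyperplane. For a function $\phi$ of $O$, let $\phi|_K$ denote the linear functional $s\mapsto\E_{p(K,s)}\phi$.

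Every $\phi$ can be written uniquely as
\[
\phi=(1-A)\{\alpha_M(Z,W)+Y\alpha'_M(Z,W)\}+A\{\beta_M(Z,W)+Y\beta'_M(Z,W)\},
\]
with $r\times r$ matrices $\alpha_m,\alpha_m',\beta_m,\beta_m'$. For $\phi=\varphi_\zeta$, these are
\begin{equation}\label{eq:mat}
\alpha_m=q_0g_m^T,\quad \alpha'_m=\one\one^T,\quad \beta_m=\one h_0^T-q_{1m}h_{1m}^T,\quad \beta'_m=q_{1m}\one^T.
\end{equation}
Under Assumption~\ref{asm}, they determine $q_1$, then $(h_0,h_1)$, and then $q_0$. Thus $\zeta\mapsto\varphi_\zeta$ is injective near $\zeta(\theta)$. In the latent model, the coefficients of $s_{u0m}$, $s_{u1m}$, $s^Y_{u0mw}$ and $s^Y_{u1mw}$ in $\phi|_K$ are, respectively,
\begin{equation}\label{eq:coef}
\bz_{0u}^T\alpha_m\bw_u,\qquad \bz_{1u}^T\beta_m\bw_u,\qquad (\bz_{0u}^T\alpha'_m)_w,\qquad (\bz_{1u}^T\beta'_m)_w.
\end{equation}

Call $\phi$ a \emph{gradient at $\theta$} if $\theta'\mapsto\E_{p(\theta')}\phi-\psi(\theta')$ and its derivative vanish at $\theta$. By \eqref{eq:Q}, $\varphi_{\zeta(\theta)}$ is a gradient at $\theta$. All gradients at $\theta=(K,s)$ have the same restriction
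\[
\Gamma(\theta):=\varphi_{\zeta(\theta)}|_K,
\]
because a linear functional is determined by its value at $s$ and its derivative along the hyperplane.

The form $Q_p$ pairs $(a_0,\dots,a_k)$ with $(b_0,\dots,b_k)$ through a block triangular matrix with diagonal blocks $-C,-P_1,\dots,-P_k$. It is therefore nondegenerate. We write $Q_p(\cdot,\cdot)$ for its symmetric bilinear form, and call a subspace \emph{isotropic} if $Q_p$ vanishes on it. An isotropic subspace has dimension at most $N$. If its dimension is $N$, it equals its $Q_p$-orthogonal complement.

\begin{lemma}\label{lem:onto}
Let $\theta=(K,s)\in\cN$, and let $\dot\varphi[v]$ be the derivative of $\zeta\mapsto\varphi_\zeta$ at $\zeta(\theta)$ in direction $v$. Then $v\mapsto\dot\varphi[v]|_K$ is injective, and $\partial_s\zeta(\theta)$ maps onto $\R^{2N}$.
\end{lemma}

\begin{proof}
Suppose $\dot\varphi[v]|_K=0$. In the bridge model, \eqref{eq:mat} gives $a_m=0$ and then $\one b_0^T=q_{1m}b_m^T$, so $b_0=b_m=0$. Finally, $a_0g_m^T=0$ gives $a_0=0$.

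In the latent model, the last coefficient in \eqref{eq:coef} gives $a_m=0$. The second gives $b_m^T\bw_u=(b_0^T\bw_u)f_1(m\mid u)/f_0(m\mid u)$. The first then gives
\[
(a_0^T\bz_{0u})\,g^u+\pi(u)(b_0^T\bw_u)\,D^u=0.
\]
By \eqref{eq:Dg} and the basis conditions, $v=0$.

For surjectivity, \eqref{eq:Q} gives $\E_p\dot\varphi[v]=0$ at every $\theta$. Differentiating this identity in a direction $\dot s$ yields
\[
\dot\varphi[v]|_K(\dot s)+2Q_p(v,\partial_s\zeta\,\dot s)=0.
\]
If $v$ is $Q_p$-orthogonal to the range of $\partial_s\zeta$, then $\dot\varphi[v]|_K$ vanishes at $s$ and at every $\dot s$. Hence it is zero, and $v=0$.
\end{proof}

\section{Proofs of robustness results}

\subsection{Proof of Proposition~\ref{prop:upper}}

The statement that $B$ takes a given value is equivalent to a subset of the equations \eqref{eq:bridge} that involves only that value and is linear in $p$. Hence $\bar p$ has the same value of $B$ as every $p(\theta_x)$. The form $Q_p$ vanishes whenever the components of $v$ in $B$ vanish. Thus $\psi(\theta_x)=\E_{p(\theta_x)}\varphi_{\zeta(\bar p)}$, and integration gives $\Psi=\psi(\bar p)$.

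The $O_i$ are independent with law $\bar p$. The truncation event has exponentially small probability, uniformly in $\bar p$, and $\psi$ has bounded second derivatives on the compact neighbourhood. A Taylor expansion of $\psi(\hat p)$ about $\bar p$ completes the proof. \qed

\subsection{Proofs of Theorem~\ref{thm:size} and Corollary~\ref{cor:pairs}}

A \emph{level mixture} is a finitely supported probability measure $\Pi$ on one level set of $\eta$. Put $p_\Pi=\int p(\theta)\,\dd\Pi$ and $\psi_\Pi=\int\psi(\theta)\,\dd\Pi$. Let $\E_\Pi$ refer to an i.i.d.\ sample in which $X$ is uniform and independent of $O\sim p_\Pi$. The following argument is in the style of \citet{robins1997}.

\begin{lemma}\label{lem:mix}
(a) For every $n$, estimator $\hat\Psi$, lower semicontinuous loss $\ell\ge0$ and level mixture $\Pi$,
\[
\sup_{\cM(\eta)}\E\,\ell(\hat\Psi-\Psi)\ge\E_\Pi\,\ell(\hat\Psi-\psi_\Pi).
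\]
If $\int\|\theta-\theta^\circ\|\,\dd\Pi<\delta$, the supremum may be restricted to laws with $\int\|\theta_x-\theta^\circ\|\,\dd x<\delta$.

(b) There is $c_0>0$ such that any two level mixtures with $\sqrt n\,\|p_\Pi-p_{\Pi'}\|\le c_0$ satisfy $|\psi_\Pi-\psi_{\Pi'}|\le2\varepsilon_n(\eta)$.
\end{lemma}

\begin{proof}
(a) Split $[0,1]$ into $J$ equal intervals. On each, let $\theta_x$ be constant and drawn independently from $\Pi$. Every resulting law is in $\cM(\eta)$. Given values $X_1,\dots,X_n$ in distinct intervals, the $O_i$ are independent with law $p_\Pi$ after averaging over the draws. The averaged sample law is therefore within total variation $n^2/J$ of the law defining $\E_\Pi$. Also $\Psi\to\psi_\Pi$ in probability as $J\to\infty$. So $\hat\Psi-\Psi$ converges in distribution to $\hat\Psi-\psi_\Pi$ under $\E_\Pi$, and the portmanteau theorem gives the inequality. The additional restriction holds with probability tending to one, so conditioning on it does not change the limit.

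(b) Cell probabilities are bounded below on the convex hull of $p(\cN)$. By Pinsker's inequality, the two sample laws are within total variation $1/4$ when $c_0$ is small. For $\varepsilon>\varepsilon_n(\eta)$, apply (a) with $\ell(t)=1\{|t|>\varepsilon\}$ to an estimator with maximal error probability at most $1/4$. Under the first sample law, the events $|\hat\Psi-\psi_\Pi|\le\varepsilon$ and $|\hat\Psi-\psi_{\Pi'}|\le\varepsilon$ have probabilities at least $3/4$ and $1/2$. They intersect, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:iso}
Suppose $\inf_n\varepsilon_n(\eta)=0$.

(a) If $\eta(K,s)=\eta(K,s')$, then $\Gamma(K,s)(s')=\psi(K,s')$.

(b) Wherever $\partial_s\eta$ has locally constant rank, $\partial_s\zeta(\ker\partial_s\eta)$ is isotropic.
\end{lemma}

\begin{proof}
The mixture with weights $1-t,t$ at $(K,s),(K,s')$ has the same observed law as the point mass at $(K,(1-t)s+ts')\in\cN$. Both are level mixtures. By Lemma~\ref{lem:mix}(b), $\psi$ is affine on the segment. Differentiation at $t=0$ gives (a). By \eqref{eq:Q}, part (a) says that
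\[
Q_{p(K,s')}\big(\zeta(K,s)-\zeta(K,s')\big)=0.
\]
By the constant rank theorem, $s'$ can approach $s$ within the level set along any direction in $\ker\partial_s\eta$. Dividing by $\|s'-s\|^2$ and passing to the limit gives (b).
\end{proof}

Suppose $\inf_n\varepsilon_n(\eta)=0$. The rank of $\partial_s\eta$ is locally constant on a dense open set. There, $\partial_s\zeta(\ker\partial_s\eta)$ has codimension at least $N$ in $\R^{2N}$. Since $\partial_s\zeta$ is onto, $\ker\partial_s\eta$ also has codimension at least $N$. Thus
\begin{equation}\label{eq:rank}
\operatorname{rank}\partial_s\eta\ge N\quad\text{on a dense open subset of }\cN,
\end{equation}
which proves Theorem~\ref{thm:size}.

If $\eta$ is a pair of bridge functions, Lemma~\ref{lem:onto} shows that $\partial_s\eta$ has constant rank. It also shows that $\partial_s\zeta(\ker\partial_s\eta)$ consists of all perturbations of the other two bridge functions. For the pairs in Corollary~\ref{cor:pairs}, $Q_p$ restricts to
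\[
-a_0^TCb_0,\qquad -\sum_ma_m^TP_mb_m,\qquad a_0^T\sum_mC_mb_m,
\]
respectively. None is identically zero, so Lemma~\ref{lem:iso}(b) proves the corollary. \qed

\subsection{Three lemmas for the classification}

Let $\cU\subseteq\cN$ be an open set on which $\dd\eta$ is surjective, and let $F$ be a level set of $\eta$ in $\cU$. Define the affine space
\[
\cA(F)=\{\phi:\ \E_{p(\theta)}\phi=\psi(\theta)\text{ for all }\theta\in F\}.
\]

\begin{lemma}\label{lem:grad}
Suppose that $\varepsilon_n(\eta)\to0$ in the bridge model, or $\varepsilon_n(\eta)=o(n^{-1/4})$ in the latent model. Then, for every $\theta\in F$, the space $\cA(F)$ contains a gradient at $\theta$.
\end{lemma}

\begin{proof}
In the bridge model, $\varphi_{\zeta(\theta)}\in\cA(F)$ by Lemma~\ref{lem:iso}(a).

In the latent model, consider the linear span of all pairs $(p(\theta'),\psi(\theta'))$ with $\theta'\in F$, together with all pairs $(\dd p_\theta\dot\theta,\dd\psi_\theta\dot\theta)$. If this span does not contain $(0,1)$, it is the graph of a linear functional on a subspace. Any linear extension of that functional is the required $\phi$. Otherwise, there are $\dot\theta$, points $\theta_j\in F$ and finitely many reals $c_j$ with
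\[
\dd p_\theta\dot\theta+\sum_jc_jp(\theta_j)=0,\qquad \dd\psi_\theta\dot\theta+\sum_jc_j\psi(\theta_j)=1.
\]
Summing the first equation over cells gives $\sum_jc_j^+=\sum_jc_j^-=:c$.

Since $\dd\eta$ is surjective at $\theta_j$, there are points $\theta_j(t)=\theta_j+O(t)$ in the level set of $\theta+t\dot\theta$. For small $t>0$, let $\Pi_t$ put mass $1-ct$ at $\theta+t\dot\theta$ and mass $tc_j^+$ at $\theta_j(t)$. Let $\Pi'_t$ put mass $1-ct$ at $\theta$ and mass $tc_j^-$ at $\theta_j$. These level mixtures satisfy
\[
p_{\Pi_t}-p_{\Pi'_t}=O(t^2),\qquad \psi_{\Pi_t}-\psi_{\Pi'_t}=t+O(t^2).
\]
Taking $t$ to be a small multiple of $n^{-1/4}$ in Lemma~\ref{lem:mix}(b) contradicts the assumed rate.
\end{proof}

The next lemma excludes the additional gradients of the latent model.

\begin{lemma}\label{lem:rigid}
In the latent model, let $\theta=(K,s)\in\cN$. Suppose that $\phi|_{K'}=\Gamma(K',s(K'))$ for all $K'$ near $K$, where $s(\cdot)$ is continuous and $s(K)=s$. Then $\phi=\varphi_{\zeta(\theta)}$.
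\end{lemma}

\begin{proof}
Vary only the three proxy vectors of class $u=1$, and call them $(\bx,\bz,\bw)$. They range over a product neighbourhood of $(\bz_{01},\bz_{11},\bw_1)$ in three simplices. A polynomial identity on this neighbourhood that is homogeneous in each vector holds on all of $(\mathbb C^r)^3$.

Compare the last two coefficients in \eqref{eq:coef} with those given by \eqref{eq:mat}. We get $\bx^T\alpha'_m=\one^T$ for all $\bx$, so $\alpha'_m=\one\one^T$. Also $\bz^T\beta'_m$ has equal entries for all $\bz$, so $\beta'_m$ has equal columns. Comparison at $K'=K$ for every $u$ then gives $\beta_m'=q_{1m}\one^T$, where $q_{1m}$ is evaluated at $\theta$.

Define the following vectors in $\R^k$:
\begin{gather*}
\alpha(\bx,\bw)=(\bx^T\alpha_m\bw)_m,\qquad \beta(\bz,\bw)=(\bz^T\beta_m\bw)_m,\\
\gamma(\bz)=(q_{1m}^T\bz)_m,\qquad \bar\gamma(\bz)=((\one-q_{1m})^T\bz)_m,\qquad D(\bz)=\bar\gamma(\bz)/\gamma(\bz).
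\end{gather*}
Division and the product $\circ$ are coordinatewise. By \eqref{eq:latent} and \eqref{eq:mat}, the $m$th coordinates of $\alpha$ and $\beta$ are $\pi\{\mu(m,1)-\tau\}$ and $\tau-\gamma_m\mu(m,1)$. Here $\pi>0$, $\tau$ and $\mu(m,1)$ are the quantities of class $1$ at $(K',s(K'))$, and they are continuous in $(\bx,\bz,\bw)$. Eliminating $\mu$ gives
\begin{equation}\label{eq:star}
\beta(\bz,\bw)/\gamma(\bz)=\tau D(\bz)-\pi^{-1}\alpha(\bx,\bw).
\end{equation}
By Assumption~\ref{asm}(i), the coordinates of $D$ are rational functions with poles along distinct hyperplanes. They are therefore linearly independent. Since $k\ge3$, $D$ maps no open set into a plane through the origin.

\emph{Step 1: $\alpha$ factorizes.} Fix $\bw$. By \eqref{eq:star}, the range of $\alpha(\cdot,\bw)$ lies in the span of $D(\bz)$ and $\beta(\bz,\bw)/\gamma(\bz)$, for every $\bz$. If this range had dimension two, it would contain every $D(\bz)$, which is impossible. Thus the matrices $\alpha(\cdot,\bw)$ form a linear space of matrices of rank at most one. Such a space has a common column direction or a common row direction, since a sum of two rank-one matrices that share neither has rank two.

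The vectors $\alpha(\bz_{0u},\bw_u)=\pi(u)g^u$ span at least two dimensions by Assumption~\ref{asm}(ii). So the common direction is a row:
\[
\alpha(\bx,\bw)=(\tilde q_0^T\bx)\,G\bw
\]
for a vector $\tilde q_0$ and a $k\times r$ matrix $G$ of rank at least two. As $g^1\ne0$, we can normalize by $\tilde q_0^T\bz_{01}=\pi(1)$. Set $\bx=\bz_{01}$. Then \eqref{eq:star} becomes
\begin{equation}\label{eq:star2}
\beta(\bz,\bw)=\tau\bar\gamma(\bz)-\rho\,\gamma(\bz)\circ G\bw,
\end{equation}
where $\rho=\rho(\bz,\bw)$ is continuous and equals $1$ at $(\bz_{11},\bw_1)$.

\emph{Step 2: $\rho$ does not depend on $\bw$.} For a dense set of $\bz$, the map $G$ still has rank at least two modulo $D(\bz)$. This is automatic if $G$ has rank at least three, and otherwise holds when $D(\bz)$ is outside the range of $G$. Fix such a $\bz$. Divide \eqref{eq:star2} by $\gamma(\bz)$ and take two suitable coordinates modulo $D(\bz)$. We obtain linear forms in $\bw$ with $L_1'=\rho L_1$ and $L_2'=\rho L_2$, where $L_1,L_2$ are independent. Then $L_1'L_2=L_2'L_1$, so $L_1'$ is a constant multiple of $L_1$. By continuity, $\rho=\rho(\bz)$ everywhere.

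\emph{Step 3: $\rho=1$.} Taking the exterior product of \eqref{eq:star2} with $\bar\gamma(\bz)$ gives
\[
\beta(\bz,\bw)\wedge\bar\gamma(\bz)=-\rho(\bz)\,\{\gamma(\bz)\circ G\bw\}\wedge\bar\gamma(\bz).
\]
The exterior product on the right is not identically zero, by the rank statement in Step 2. So $\rho$ is a ratio of two quadratic forms in $\bz$. In lowest terms, its denominator divides every coordinate of that exterior product.

Suppose the denominator is not constant. Its complex zero set is a hypersurface, which no finite union of subspaces of codimension two can cover. By Assumption~\ref{asm}(i), it therefore contains a point $\bz$ at which $\bar\gamma(\bz)\ne0$ and at most one of $\one^T\bz,\gamma_1(\bz),\dots,\gamma_k(\bz)$ vanishes. At this point, $\gamma(\bz)\circ G\bw$ is a multiple of $\bar\gamma(\bz)$ for every $\bw$. If no $\gamma_m(\bz)$ vanishes, then $G$ has rank at most one. If $\gamma_m(\bz)=0$, then $\bar\gamma_m(\bz)=\one^T\bz\ne0$, so the multiple is zero and only row $m$ of $G$ can be nonzero. Both cases contradict Step 1. Hence $\rho$ is constant, and $\rho=1$.

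\emph{Step 4: identification of $\phi$.} By \eqref{eq:star2}, $\tau\bar\gamma_1$ and $\tau\bar\gamma_2$ are bilinear in $(\bz,\bw)$. The forms $\bar\gamma_1,\bar\gamma_2$ are independent, so cross-multiplication shows that $\bar\gamma_1$ divides the first bilinear form. Thus $\tau=\tilde h_0^T\bw$ for a vector $\tilde h_0$. Let $\tilde h_{1m}-\tilde h_0$ be row $m$ of $G$. Then \eqref{eq:star2} gives $\beta_m=\one\tilde h_0^T-q_{1m}\tilde h_{1m}^T$, so $\phi=\varphi_{\tilde\zeta}$ with $\tilde\zeta=(\tilde q_0,q_1,\tilde h_0,\tilde h_1)$.

Finally, compare the first two coefficients in \eqref{eq:coef} at $K'=K$. For every $u$,
\[
(\tilde q_0^T\bz_{0u})G\bw_u=\pi(u)g^u,\qquad (\tilde h_0^T\bw_u)D^u-G\bw_u=\tau(u)D^u-g^u.
\]
The first equation makes $G\bw_u$ a multiple of $g^u$. By \eqref{eq:Dg}, the second gives $G\bw_u=g^u$ and $\tilde h_0^T\bw_u=\tau(u)$. Hence $\tilde q_0^T\bz_{0u}=\pi(u)$, and \eqref{eq:latent} gives $\tilde\zeta=\zeta(\theta)$.
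\end{proof}

The last lemma classifies the affine families.

\begin{lemma}\label{lem:affine}
Let $\theta\in\cN$, and let $T\subset\R^{2N}$ be an $N$-dimensional isotropic subspace for $Q_{p(\theta)}$. Suppose that $\xi$ is a smooth map from a neighbourhood of $0$ in $T$ to $\R^{2N}$, that $\xi(v)=\zeta(\theta)+v+O(\|v\|^2)$, and that $\varphi_{\xi(v)}$ is affine in $v$. Then $T$ is the subspace on which the components of one standard block vanish.
\end{lemma}

\begin{proof}
Regard $a_0,a_m,b_0,b_m$ as vectors of linear forms on $T$. Let $J,H_0,H_m$ be the quadratic Taylor terms of the $q_0,h_0,h_{1m}$ components of $\xi$. Identities below are polynomial identities on $T$. The quadratic terms of all matrices in \eqref{eq:mat} vanish. For $\beta_m'$, this says that $q_{1m}$ has no quadratic term. For $\beta_m$ and $\alpha_m$, it then says that
\begin{align}
a_mb_m^T+q_{1m}H_m^T&=\one H_0^T,\label{eq:E1}\\
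a_0(b_m-b_0)^T+Jg_m^T&=q_0(H_0-H_m)^T.\label{eq:E2}
\end{align}

Let $S=\{m\in[k]:b_m=0\}$. For $m\in S$, \eqref{eq:E1} gives $H_0=H_m=0$. For $m\notin S$, reducing \eqref{eq:E1} modulo $\spn(\one,q_{1m})$ shows that $a_m$ takes values in this span. So there are linear forms $\lambda_m,\nu_m$ with
\begin{equation}\label{eq:E3}
a_m=\lambda_mq_{1m}+\nu_m\one,\qquad H_m=-\lambda_mb_m,\qquad H_0=\nu_mb_m\qquad(m\notin S).
\end{equation}

Note that $q_0\ne0$ by \eqref{eq:bridge}. Place the $k$ equations \eqref{eq:E2} side by side. Reduce modulo $q_0$ on the left and modulo the stacked vector $(g_m)_m$ on the right. The outer product of two vectors of linear forms then vanishes, so one of the vectors vanishes. Thus, for some linear form $\sigma$, either
\[
\text{(I)}\quad a_0=\sigma q_0,\qquad\text{or}\qquad\text{(II)}\quad b_m-b_0=\sigma g_m\ \text{ for all }m.
\]

\emph{Step 1: in case (I), $a_0=0$.} Since $r\ge2$, there is $e\ne0$ with $q_0^TCe=0$. Let $v_0$ have $b_0=e$ and all other components zero. Under (I), $v_0$ is $Q_p$-orthogonal to $T$, so $v_0\in T$. By \eqref{eq:E1}, $H_0$ and $H_m$ take the same values at $v$ and $v+v_0$. Subtracting \eqref{eq:E2} at these two points gives
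\[
a_0(v)e^T=\{J(v+v_0)-J(v)\}g_m^T\qquad\text{for all }m.
\]
As $g_1,g_2$ are independent, $a_0(v)=0$.

In either case, the left side of \eqref{eq:E2} is now a common vector times $g_m^T$. So there is a quadratic form $\kappa$ with
\begin{equation}\label{eq:E4}
H_0-H_m=\kappa g_m\qquad\text{for all }m.
\end{equation}
Let $R$ be the dimension of the span of all coordinates of $a_m,b_m$, $m\in[k]$. In case (I), the only remaining coordinates on $T$ are those of $b_0$. In case (II), $b_1-b_2=\sigma(g_1-g_2)$ puts $\sigma$ and the coordinates of $b_0$ in this span, so only $a_0$ remains. Hence $N\le R+r$, and
\begin{equation}\label{eq:R}
R\ge rk>r+1.
\end{equation}

\emph{Step 2: $\kappa=0$ and $H_0=0$.} This is immediate if $S\ne\emptyset$, so let $S=\emptyset$. By \eqref{eq:E3} and \eqref{eq:E4}, $(\lambda_m+\nu_m)b_m=\kappa g_m$.

If $\kappa\ne0$, then $b_m=\ell_mg_m$ for nonzero linear forms $\ell_m$. Now $H_0=\nu_m\ell_mg_m$ is parallel to both $g_1$ and $g_2$, so $H_0=0$ and all $\nu_m=0$. Then $\kappa=\lambda_m\ell_m$ for every $m$. Unique factorization gives $R\le2$, contradicting \eqref{eq:R}.

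So $\kappa=0$ and $\lambda_m=-\nu_m$. If $H_0\ne0$, apply unique factorization to each coordinate of $\nu_mb_m=\nu_1b_1$. Every $\nu_m$ and every coordinate of $b_m$ lies in the span of $\nu_1$ and the coordinates of $b_1$. Thus $R\le r+1$, again contradicting \eqref{eq:R}.

\emph{Step 3: conclusion.} All $H_m$ vanish, so \eqref{eq:E3} gives $a_m=0$ for $m\notin S$. In case (I), the components of $B_S$ therefore vanish on $T$.

In case (II), $S=\emptyset$ would give $R\le r+1$, because $b_m=b_0+\sigma g_m$. So would $S=\{j\}$, because then $b_m=\sigma(g_m-g_j)$ and only $a_j$ can be nonzero among $a_1,\dots,a_k$. Hence $S$ has at least two elements. This forces $\sigma=0$ and $b_0=b_m=0$ for all $m$, so the components of $B_{\mathrm{OR}}$ vanish on $T$. In both cases, equality of the subspaces follows from $\dim T=N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

Let $\cU$ be the set where $\partial_s\eta$ has rank $N$. It is open, and dense by \eqref{eq:rank}. Fix $\theta=(K,s)\in\cU$, and let $F$ be its level set in $\cU$. Write $\cA=\cA(F)$. Let $\phi^\theta\in\cA$ be any gradient at $\theta$, which exists by Lemma~\ref{lem:grad}.

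\emph{Step 1: every element of $\cA$ near $\phi^\theta$ has the form $\varphi_\zeta$.} For $\theta'=(K',s')\in F$, put
\[
L(\theta')=\R s'\oplus\ker\partial_s\eta(\theta').
\]
This subspace has codimension $N$ in the vector space containing $s$. For any $\phi\in\cA$, the functionals $\phi|_{K'}$ and $\Gamma(\theta')$ agree on $L(\theta')$. Indeed, both give the value of $\psi$ at $\theta'$ and its derivative along the part of $F$ with $K'$ fixed. Choose a complement $L^c$ of $L(\theta)$. It is also a complement of $L(\theta')$ for $\theta'$ near $\theta$.

We claim that the map
\[
F\ni\theta'\longmapsto\big(K',\ \Gamma(\theta')|_{L^c}\big)
\]
has surjective derivative at $\theta$. The first component has surjective derivative because $\partial_s\eta$ has full rank. With $K$ fixed, the tangent space of $F$ is $\ker\partial_s\eta$. By Lemma~\ref{lem:onto}, the derivative of $\Gamma$ on this space has rank
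\begin{equation}\label{eq:dim}
\dim\partial_s\zeta(\ker\partial_s\eta)\ge2N-N=N.
\end{equation}
For $(K,s')\in F$, Lemma~\ref{lem:grad} shows that $\Gamma(K,s')$ is the restriction of an element of $\cA$. So $\Gamma(K,s')-\Gamma(\theta)$ vanishes on $L(\theta)$, and restriction to $L^c$ loses no rank. This proves the claim.

Take a smooth local right inverse of this map that passes through $\theta$. For $\phi\in\cA$ near $\phi^\theta$ and $K'$ near $K$, it gives a point $(K',s(K',\phi))\in F$ at which $\Gamma$ agrees with $\phi|_{K'}$ on $L^c$, and hence everywhere. The point depends smoothly on $(K',\phi)$, and $s(K,\phi^\theta)=s$. Put $\xi(\phi)=\zeta(K,s(K,\phi))$. Then
\begin{equation}\label{eq:xi}
\phi=\varphi_{\xi(\phi)}.
\end{equation}
This is immediate in the bridge model. In the latent model, it is Lemma~\ref{lem:rigid} applied at $(K,s(K,\phi))$.

In particular, $\phi^\theta=\varphi_{\zeta(\theta)}$. The argument applies at every point of $F$, so
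\begin{equation}\label{eq:unique}
\text{for each }\theta'\in F,\quad\varphi_{\zeta(\theta')}\text{ belongs to }\cA\text{ and is its only gradient at }\theta'.
\end{equation}

\emph{Step 2: identification of the block.} By \eqref{eq:xi}, the derivative of $\xi$ at $\phi^\theta$ is injective. Let $T$ be its range. Every element of $\cA$ is unbiased at $\theta$, so \eqref{eq:Q} gives $Q_{p(\theta)}(\xi(\phi)-\zeta(\theta))=0$. Hence $T$ is isotropic.

By \eqref{eq:unique} and the injectivity of $\zeta\mapsto\varphi_\zeta$, we have $\xi(\varphi_{\zeta(\theta')})=\zeta(\theta')$ for $\theta'\in F$ near $\theta$. So $T$ contains $\dd\zeta(\ker\dd\eta)$, and \eqref{eq:dim} gives $\dim T=N$. Parametrize $\cA$ affinely by $T$ through $\dd\xi$ and apply Lemma~\ref{lem:affine}. It follows that $\ker\dd\eta\subseteq\ker\dd B$ at $\theta$ for a standard block $B$. Both kernels have codimension $N$, so they are equal.

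Since $\dd\zeta$ is onto, distinct standard blocks have distinct kernels. By continuity, the same $B$ works throughout a neighbourhood of $\theta$. Two submersions with the same kernels on an open set are locally related by a diffeomorphism. \qed

\subsection{Proof of Theorem~\ref{thm:fourth}}

\emph{Part 1.} Let $\cU$ be a nonempty open set on which $(\eta,h_1,q_0)$ has surjective derivative. Let $F$ be a level set of $\eta$ in $\cU$. Its linear span has codimension at most $d$, so $\dim\cA(F)\le d$. By Lemma~\ref{lem:iso}(a), $\varphi_{\zeta(p)}\in\cA(F)$ for every $p\in F$.

Consider the linear map $\Lambda(\phi)=(\alpha_m-\alpha_1)_{m=2}^k$. By \eqref{eq:mat},
\[
\Lambda(\varphi_\zeta)=\big(q_0(h_{1m}-h_{11})^T\big)_{m=2}^k.
\]
On $F$, the pair $(h_1,q_0)$ ranges over an open set. The displayed entries and the constant $1$ are linearly independent polynomials in this pair. Hence $\Lambda(\cA(F))$ has dimension $r^2(k-1)$.

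For every $\sigma\in\R$ and $e\in\R^r$, some tangent vector of $F$ has an image $v$ under $\dd\zeta$ with $a_0=\sigma q_0$ and $b_m=e-\sigma h_{1m}$ for all $m\in[k]$. Then $\dot\varphi[v]$ is a direction of $\cA(F)$, and $\Lambda(\dot\varphi[v])=0$. By Lemma~\ref{lem:onto}, these directions span at least $r+1$ dimensions. Therefore $d\ge r^2(k-1)+r+1$.

\emph{Part 2.} A level set of $\eta^*$ is defined by the linear equations $C_m=\Omega_mP_m$ and $Ch_0=\sum_m\Omega_my_m$. On it, $\psi(p)=p(A=0,Y=1)+\one^TPh_0$ is linear. Thus $\Psi=\psi(\bar p)$ on $\cM(\eta^*)$, and the proof of Proposition~\ref{prop:upper} gives the rate.

It remains to check variation independence. All the maps involved are unchanged when $p$ is rescaled, so we may ignore normalization. The arrays $(C_m,P_m,y_m)_m$ then vary freely near any point, and so do $(C_m,\Omega_m,h_{1m})_m$. With $\Omega_m$ and $h_1$ fixed, perturbations $\dot C_m$ give
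\[
C\dot h_0=\sum_m\dot C_mg_m,\qquad \dot q_0^TC=\sum_m(\one^T\Omega_m^{-1}-q_0^T)\dot C_m.
\]
If this map to $(\dot h_0,\dot q_0)$ were not onto, there would be $(e,e')\ne0$ with
\[
e\,g_m^T+(\Omega_m^{-T}\one-q_0)\,e'^T=0\qquad\text{for all }m.
\]
Since $g_1,g_2$ are independent, $e=0$. Since $\Omega_m^Tq_0=q_{1m}\ne\one$, also $e'=0$. This contradiction shows that $(\eta^*,h_1,q_0)$ has surjective derivative. \qed

\section{Proof of Theorem~\ref{thm:eff}}

On $\cM^\delta(B)$ we have $\|\bar p-p(\theta^\circ)\|=O(\delta)$. Proposition~\ref{prop:upper} and the continuity of $V$ give the upper bound.

For the lower bound, apply the proof of Theorem~\ref{thm:class} to $\eta=B$, for which $\cU=\cN$. Let $F$ be the level set through $\theta^\circ$. If a nonzero function had mean zero on $F$ and annihilated the range of $\dd p$ at $\theta^\circ$, adding it to $\varphi_{\zeta(\theta^\circ)}$ would contradict \eqref{eq:unique}. Hence $p(F)$ and the range of $\dd p$ span all signed mass functions. The space of signed mass functions with total mass zero therefore has a basis consisting of vectors $\dd p\,\dot\theta_i$ and $p(\theta_j)-p(\theta^\circ)$, with $\theta_j\in F$.

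For small $c=(c_i)$, put $\theta(c)=\theta^\circ+\sum_ic_i\dot\theta_i$. Since $\dd B$ is surjective, we can choose smooth $\theta_j(c)$ with $\theta_j(0)=\theta_j$ and $B(\theta_j(c))=B(\theta(c))$. The map
\[
(c,t)\longmapsto\Big(1-\sum_jt_j\Big)p(\theta(c))+\sum_jt_j\,p(\theta_j(c))
\]
has invertible derivative at $0$. Restrict it to sufficiently small $(c,t)$ with all $t_j>0$. Its image is an open subset $\mathcal O$ of the full simplex, with $p(\theta^\circ)$ in its closure. Each point of $\mathcal O$ equals $p_\Pi$ for a level mixture with $\int\|\theta-\theta^\circ\|\,\dd\Pi<\delta$. As in the proof of Proposition~\ref{prop:upper}, $\psi_\Pi=\psi(p_\Pi)$.

By Lemma~\ref{lem:mix}(a), every estimator satisfies
\[
\sup_{\cM^\delta(B)}n\,\E(\hat\Psi-\Psi)^2\ge\sup_{p\in\mathcal O}n\,\E_p\{\hat\Psi-\psi(p)\}^2.
\]
On the right, the $X_i$ are independent of the $O_i$ and can be averaged out without increasing the risk. What remains is an unrestricted multinomial experiment. The local asymptotic minimax theorem \citep[Theorem 8.11]{vaart1998} bounds the limit inferior of the scaled maximal risk, over any neighbourhood of an interior point $p$, from below by the variance of the influence function at $p$. That variance is $V(p)$. Letting $p\in\mathcal O$ tend to $p(\theta^\circ)$ completes the proof. \qed

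\end{document}
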